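# The Cost of Depth for Long-Range Tasks in Transfer-Parameterized Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual graph neural networks (GNNs) with branches scaled by $1/L$ transfer their hyperparameters across depth $L$ on standard benchmarks. Depth is also how a GNN reaches distant nodes, and we ask what this scaling does when the signal first appears $k$ hops away. We study gradient flow on the squared loss for node regression with scalar features. For the linear model at infinite width, we find the exact large-depth asymptotics of the initial loss plateau on every graph with a normalized message passing operator. Its length is bounded for $k\le1$, is $\frac{\pi}{4|m_2|}\log L+O(1)$ for $k=2$, and is $(\tau_k+o(1))L^{(k-2)/2}/|m_k|$ for $k\ge3$. Here $m_k$ is the first nonzero correlation between the labels and the propagated features, and $\tau_k$ is universal. For the same model copying a feature $k$ steps along a directed cycle, the fastest depth is $(1.255\ldots+o(1))k$. For networks with linear message passing and nonlinear MLPs, we prove a finite-width lower bound when the labels cannot be predicted from $k-1$ hops. It has the same order in $L$ once the width is of order $L^{k/2}$.

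## 1 Introduction

Hyperparameter transfer lets a large model inherit the settings tuned on a small one. DeZoort and Hanin [1] recently gave a transfer parameterization for GNNs of width $D$ and depth $L$. Following CompleteP [2], it multiplies each message passing branch and each MLP branch by $1/L$. In a GNN, however, depth has two roles:

1. *Capacity*: More layers give more parameters and more stages of computation.
2. *Range*: A network with $L$ layers can read features up to $L$ hops away.

The update analysis of Ref. [1] concerns the first role. It treats the message passing operator as an order-one factor and replaces it by the identity, so that all hop counts look alike.

This article asks how long the parameterization takes to learn a dependence at a given distance. A signal that travels $k$ hops must use $k$ different branches. Adding layers creates more such routes but weakens each one, and we determine the balance. Our contributions, all for node regression with scalar features and squared loss, are as follows:

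- We compute the plateau length of gradient flow, including its leading constant, for the infinitely wide linear model on arbitrary graphs with normalized message passing (Prop. 5, Table 1). It diverges with depth exactly when the labels are uncorrelated with the features at zero hops and at one hop.
- We show that, in this model, $L^{-1/2}$ is the only message passing multiplier $L^{-\alpha}$ with $\alpha\in[\frac12,1]$ that keeps these plateaus bounded (Prop. 5).
- We find the time this model needs to reach any fixed loss on a $k$-hop copying task, up to factors polynomial in $L$, for all large $k$ and all $L\ge k$. The best depth is asymptotically $1.255k$ (Prop. 6).
- We prove a plateau lower bound with nonlinear MLPs at finite width, for labels that cannot be predicted locally (Prop. 7).

## 2 Summary of Results

Secs. 2.1 and 2.2 define the tasks and the model. Secs. 2.3–2.5 describe the results, which are stated formally and proved in Sec. B.

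### 2.1 Graph Notation and Tasks

A task is a distribution over triples $(P,x,y)$. Here $P\in\mathbb R^{N\times N}$ is a message passing operator, and $x,y\in\mathbb R^N$ are node features and labels. A single fixed graph is a special case. Write $\langle f,g\rangle=\mathbb E[N^{-1}f^Tg]$ and $\|f\|^2=\langle f,f\rangle$. On matrices, $\|\cdot\|$ is the operator norm.

We assume $\|x\|,\|y\|\le1$ and that the entrywise absolute value $|P|$ has operator norm at most one. This covers the degree-normalized adjacency matrix, and $P$ need not be symmetric. Define

$$m_j:=\langle y,P^jx\rangle .$$

The **hop exponent** of the task is the least $k$ with $m_k\ne0$.

For nonlinear networks we need a stronger notion. The $(k-1)$-ball of a node $u$ consists of the nodes reachable from $u$ in at most $k-1$ steps along nonzero entries of $P$, together with the restrictions of $P$ and $x$ to them. A task is **$k$-remote** if, for a uniformly random node $u$, the label $y_u$ has conditional mean zero given this ball.

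For example, take a long degree-normalized cycle with independent standard Gaussian features and $y_u=(x_{u-k}+x_{u+k})/\sqrt2$. This task is $k$-remote and has hop exponent $k$.

### 2.2 Transfer GNN

After absorbing the width factors into the weights, the network of Ref. [1] with GCN message passing is

$$H_0=xa^T,\quad \tilde H_\ell=H_{\ell-1}+\frac1LPH_{\ell-1}W_\ell,\quad H_\ell=\tilde H_\ell+\frac1{2L}\phi_D(\tilde H_\ell U_\ell)V_\ell,\quad f=H_Lb. \tag{1}$$

Here $a,b\in\mathbb R^D$, $W_\ell\in\mathbb R^{D\times D}$ and $U_\ell,V_\ell^T\in\mathbb R^{D\times4D}$. The activation is $\phi_D(z)=\phi(\sqrt Dz)/\sqrt D$, applied entrywise. Taking $\phi$ to be the identity gives the *minimal transfer GNN* of Ref. [1].

The initial parameters $\theta^0$ have independent $\mathcal N(0,1/D)$ entries, except that $W_\ell^0=L^{1-\alpha}\Xi_\ell$, where $\Xi_\ell$ has such entries. We fix $\alpha\in[\frac12,1]$ and set

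$$\epsilon:=L^{1/2-\alpha}.$$

Ref. [1] uses $\alpha=1$. Other values are equivalent to a message passing multiplier $L^{-\alpha}$ with the learning rate adjusted accordingly.

The SGD learning rates of Ref. [1] amount to steps of size $\eta_0$ in the metric

$$|\theta|^2=|a|^2+|b|^2+\frac1L\sum_{\ell=1}^L\big(\|W_\ell\|_F^2+\|U_\ell\|_F^2+\|V_\ell\|_F^2\big).$$

All gradients and parameter dot products refer to this metric. We track the gain over the zero predictor and the time needed to gain $\delta$:

$$G:=\tfrac12\|y\|^2-\tfrac12\|y-f\|^2,\qquad \dot\theta=\nabla G,\qquad T_\delta:=\inf\{t:G(\theta(t))\ge\delta\}. \tag{2}$$

All parameters are trained. Time corresponds to $\eta_0$ times the number of steps.

### 2.3 Plateau Length on an Arbitrary Graph

For $k\ge2$ and $\alpha>\frac12$, the early dynamics of the wide minimal transfer GNN follow a flow that does not depend on the graph. The task only sets its clock, through $|m_k|$. For $k\ge3$ this flow blows up in finite time, and the loss begins to fall at the rescaled blow-up time. Table 1 gives the resulting laws.

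**Table 1:** $T_\delta$ for the minimal transfer GNN, for fixed small $\delta$, as $D\to\infty$ and then $L\to\infty$.

| Hop exponent | Message multiplier $1/L$ | Message multiplier $1/\sqrt L$ |
|---|---|---|
| $k\le1$ | $\Theta(1)$ | $\Theta(1)$ |
| $k=2$ | $\frac{\pi}{4\lvert m_2\rvert}\log L+O(1)$ | $\Theta(1)$ |
| $k\ge3$ | $\frac{\tau_k+o(1)}{\lvert m_k\rvert}L^{(k-2)/2}$ | $\Theta(1)$ |

The MLP multiplier is $1/L$ in both columns.

### 2.4 The Fastest Depth

On a directed cycle with $y=P^kx$ and $\alpha=1$, we can follow the wide minimal transfer GNN down to any fixed positive loss. Up to factors polynomial in $L$, for large $k$ this takes time

$$L^k\binom Lk^{-1/2}.$$

Each route has weight $L^{-k}$, and the $\binom Lk$ routes add in quadrature. The minimum occurs near $L=1.255k$, slightly above the least depth that can represent the target.

### 2.5 Nonlinear Networks at Finite Width

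On a $k$-remote task, Lipschitz MLPs do not remove the plateau. For $\alpha=1$, $k\ge3$ and $D\gg\log L$, Prop. 7 gives, at any fixed confidence level,

$$T_\delta\gtrsim\min\{L^{(k-2)/2},\,D^{(k-2)/k}\}.$$

The bound is logarithmic for $k=2$. It also covers full-batch gradient descent with small enough steps.

## 3 Discussion

Stable features and stable updates do not ensure that a training budget transfers across depth. On a $2$-remote task, the gain of the $1/L$ model at any fixed time vanishes as width and depth grow proportionally. This is compatible with the experiments of Ref. [1], since our lower bounds require the absence of local signal. Prop. 5 suggests scaling message passing branches by $L^{-1/2}$ while keeping $L^{-1}$ for the MLPs.

The results have several limits. The upper bounds, including those for $L^{-1/2}$, concern the linear model at infinite width. On general graphs they describe the first loss drop rather than convergence to a minimizer. We characterize $\tau_k$ as a limiting blow-up time but have no closed form for it. Minibatch noise, small nonzero short-range correlations, nonlinear message functions and Adam may all shorten the plateau, and we do not analyze them.

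## A Related Works

Depthwise transfer was developed with $L^{-1/2}$ branches in Refs. [3, 4] and with $L^{-1}$ branches in Ref. [2]. Ref. [5] relates the choice to the number of weight matrices in a branch. Training limits over a fixed horizon are proved in Refs. [6, 7], and Ref. [6] notes that the initial $1/L$ network is asymptotically the identity. Our plateaus diverge with depth, so fixed-horizon limits do not resolve them.

Bounded, logarithmic and power-law escape times are familiar from linear networks with small initialization [8, 9]. The closest result is due to Rawal and DeWeese [10]. They obtain these three orders, up to constants, for a fixed nonlinear feedforward network with $r$ small layers, using an approximate balance law between adjacent layers. In our setting the number of layers diverges, every weight matrix has order-one norm when $\alpha=1$, and the task determines the exponent. The network must also keep its shorter hops from contributing to the output while hop $k$ grows. Lemma 4 handles this constraint and yields the leading constant. Euler's identity is used to control escape in Ref. [9], and the hop exponent is named by analogy with the information exponent [11].

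For linear GNNs with no skips or with skips to the output, Ref. [12] proves convergence under conditions on the weights and finds that depth can accelerate training. Ref. [13] bounds long-range sensitivities, and Ref. [14] studies the gap between nominal and learned range. These works do not give the training time as a function of hop distance under depth scaling.

Our infinite-width model adapts Ref. [15] and uses Voiculescu's operators [16]. Eqn. 5 is Haagerup's inequality [17] for these operators. Eqn. 9 is a matrix version of the classical Christoffel–Darboux telescoping identity.

## B Scaling Analysis

Constants $c,C>0$ may depend on the task but never on $L$ or $D$. In Secs. B.1–B.5, $\phi$ is the identity. Then $f=h(P)x$, where

$$h(\lambda)=\sum_jh_j\lambda^j=a^T\Phi(\lambda)b,\qquad \Phi(\lambda)=\prod_{\ell=1}^L\Big(I+\frac{\lambda W_\ell}L\Big)\Big(I+\frac{U_\ell V_\ell}{2L}\Big).$$

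Let $\Phi_{<\ell}$ and $\Phi_{>\ell}$ be the products of all factors before and after $I+\lambda W_\ell/L$. Write $\Delta=W-W^0$. Along gradient flow $\dot G=|\dot\theta|^2$, so

$$\Big(\int_0^t|\dot\theta|\Big)^2\le t\,\big(G(t)-G(0)\big). \tag{3}$$

### B.1 Infinite-Width Model

Split each $U_\ell^0$ and $V_\ell^0$ into four square blocks. Together with the $\Xi_\ell$, this gives $9L$ independent Gaussian matrices. Assign two letters $\mathsf p,\mathsf q$ to each, and write $\mathsf p_\ell,\mathsf q_\ell$ for those of $\Xi_\ell$.

Consider the Hilbert space whose orthonormal basis consists of finite words in these letters, followed by one of two roots $a^0,b^0$. Let $\Lambda_{\mathsf p}$ prepend the letter $\mathsf p$. The **infinite-width model** replaces each Gaussian matrix by its operator $\Lambda_{\mathsf p}+\Lambda_{\mathsf q}^T$, which has norm at most two. It starts $a$ and $b$ at the roots and follows Eqn. 2 on the set $|\theta-\theta^0|<\infty$. Since the initial operators never change the root, $h=0$ and $G=0$ at $\theta^0$.

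**Lemma 1. (Width Limit)** *Fix $L$ and $\delta>0$. If the hitting time $T_\delta^\infty$ of the infinite-width model is finite, then $T_\delta\to T_\delta^\infty$ in probability as $D\to\infty$.*

*Proof.* Asymptotic freeness [16] states that the normalized trace of a word $w$ in the Gaussian matrices and their transposes converges in probability to $(a^0)^Twa^0$, evaluated in the operator model. The same Wick expansion applies to real entries. By concentration of Gaussian quadratic forms, all inner products among the vectors $wa^0$ and $w'b^0$ therefore converge to their operator counterparts.

In any fixed Euler iterate, $a$ and $b$ are finite linear combinations of these vectors, and the matrix updates are finite linear combinations of their outer products. The coefficients are polynomials in the inner products, and these polynomials do not depend on $D$. Hence the gain of each Euler iterate converges.

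With probability tending to one, the initial operator norms are bounded. Eqn. 3 then confines the flow, on a bounded time interval, to a ball on which $\nabla G$ is bounded and Lipschitz uniformly in $D$. The Euler error is thus uniform in $D$, and $G(t)$ converges for every $t$. The limiting flow is not stationary, so its gain is strictly increasing and the hitting times converge. ∎

Secs. B.2–B.5 take place in this model.

### B.2 Hop Estimates

We use two norm bounds. First, suppose all consecutive products of $A_1,\dots,A_n$ in a normed algebra, including the empty product, have norm at most $\Gamma$. Expanding in the perturbations $R_i$ gives, for every consecutive product,

$$\Big\|\prod_i(A_i+R_i)\Big\|\le\Gamma\exp\Big(\Gamma\sum_i\|R_i\|\Big). \tag{4}$$

Second, a homogeneous polynomial of degree $n$ in the $9L$ operators, without transposes, satisfies

$$\Big\|\sum_w\beta_ww\Big\|\le(n+1)\Big(\sum_w|\beta_w|^2\Big)^{1/2}. \tag{5}$$

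Indeed, $\Lambda_{\mathsf q}^T\Lambda_{\mathsf p}=0$, so a monomial is a sum of $n+1$ terms, with $i$ prepending operators followed by $n-i$ transposed ones. For fixed $i$, the sum over monomials is a matrix with entries $\beta_w$ placed between an isometry and the transpose of an isometry.

Define the hop coefficient without MLPs by

$$F_j(W):=L^{-j}\sum_{\ell_1<\dots<\ell_j}(a^0)^TW_{\ell_1}\cdots W_{\ell_j}b^0.$$

**Lemma 2. (Hop Estimates)** *Let $|\theta-\theta^0|\le1$, $s=\epsilon+|\theta-\theta^0|$, and let $\lambda,z\in\mathbb C$ have modulus at most $8/s$. Then:*

- *(a) Every consecutive subproduct of $\Phi(\lambda)$ has norm at most $C$.*
- *(b) A derivative of $h_j$ of order zero, one or two, with $n$ directions in $W$ and the rest in $(a,b,U,V)$, has norm at most $C4^{-j}s^{j-n}$. It vanishes if $n>j$.*
- *(c) For each fixed $j\ge1$ and $n\le2$, $\|\nabla^n(h_j-F_j)\|\le C_js^{j+1-n}$.*
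- *(d) For unit vectors $\xi,\xi'$, we have $\frac1L\sum_\ell|\xi^T\Phi_{<\ell}(\lambda)W_\ell^0\Phi_{>\ell}(z)\xi'|\le C\epsilon$.*

*Parts (a) and (b) also hold with the MLPs removed and $a,b$ frozen, for arbitrary $\Delta$.*

*Proof.* Fix a constant $R$. Take complex $2\times2$ matrices with $\|B_\ell\|\le R/\epsilon$ and a scalar with $|\zeta|\le\sqrt L$. Consider consecutive products of the factors

$$I+B_\ell\otimes W_\ell^0/L,\qquad I+\zeta I_2\otimes U_\ell^0V_\ell^0/(2L).$$

In each block of such a product, the terms with $j$ message factors and $i$ MLP factors have degree $j+2i$ and coefficient norm at most $R^j/\sqrt{j!\,i!}$. By Eqn. 5, the product has norm at most $C_R$.

By Eqn. 4, the norm stays bounded if we add $B'\otimes\Delta_\ell/L$ to the message factors, provided $\|B'\||\Delta|\le R$. For $\zeta=1$ we may also move $U$ and $V$ a bounded distance. These perturbations may be complex.

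Taking $B_\ell=B'=\lambda I_2$ proves (a). Cauchy's estimate in $\lambda$ gives $|h_j|\le C((\epsilon+|\Delta|)/8)^j$. Applying it again, with radius $s$ in $W$ and radius one in the other parameters, proves (b). The case without MLPs is $\zeta=0$.

For (c), work on the complex ball of radius $2s$ about $\theta^0$. Returning $a,b,U,V$ to their initial values changes $h_j$ by $O(s^{j+1})$. The resulting coefficient is $O(s^j)$ throughout $|\zeta|\le\sqrt L$. By the Schwarz lemma, passing from $\zeta=1$ to $\zeta=0$ changes it by $O(s^j/\sqrt L)=O(s^{j+1})$. Thus $h_j-F_j=O(s^{j+1})$ on this ball, and Cauchy's estimate gives (c).

For (d), take

$$B_\ell=\begin{pmatrix}\lambda&\omega_\ell/\epsilon\\0&z\end{pmatrix},\qquad B'=\mathrm{diag}(\lambda,z),\qquad|\omega_\ell|=1.$$

The upper right block of the full product is $(\epsilon L)^{-1}\sum_\ell\omega_\ell\Phi_{<\ell}(\lambda)W_\ell^0\Phi_{>\ell}(z)$. It is bounded for every choice of the phases $\omega_\ell$, which proves (d). ∎

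### B.3 A Graph-Independent Flow

Fix $k\ge1$ and grade the basis additively. The roots $a^0,b^0$ have degrees $0,k$, the letters $\mathsf p_\ell,\mathsf q_\ell$ have degrees $-1,+1$, and MLP letters have degree zero. Call $\theta$ **graded** if:

- $\theta-\theta^0$ has nonnegative entries;
- $a$ and $b$ have degrees $0$ and $k$;
- each $W_\ell$ lowers degree by one, and the MLP blocks preserve degree.

The point $\theta^0$ is graded. Let $a_{\ell,i}$ and $b_{\ell,i}$ be the coefficients of $\lambda^i$ in $\Phi_{<\ell}^Ta$ and $\Phi_{>\ell}b$. Then

$$(\nabla h_j)_{W_\ell}=\sum_{i+i'=j-1}a_{\ell,i}b_{\ell,i'}^T. \tag{6}$$

At a graded point these vectors are nonnegative, with degrees $i$ and $k-i'$. This has three consequences.

First, $h_j=0$ for $j\ne k$. Every component of $\nabla h_k$ is nonnegative and has the required degree, so Picard iteration shows that gradient ascent on $h_k$ stays graded.

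Second, the vectors $\nabla_Wh_j$ shift degree by different amounts and are mutually orthogonal.

Third, the terms of Eqn. 6 are orthogonal. Keeping only the words made of $i$ letters $\mathsf q_{\ell'}$ gives $|a_{\ell,i}|^2\ge\binom{\ell-1}i(\epsilon^2/L)^i$, and similarly for $b_{\ell,i'}$. By Vandermonde's identity, for $1\le j\le L$,

$$|\nabla_Wh_j|^2=\frac1L\sum_\ell\sum_{i+i'=j-1}|a_{\ell,i}|^2|b_{\ell,i'}|^2\ge\binom{L-1}{j-1}\Big(\frac{\epsilon^2}L\Big)^{j-1}\ge\Big(\frac{\epsilon^2}j\Big)^{j-1}. \tag{7}$$

The same statements hold for $F_j$, with the MLP factors omitted.

**Lemma 3. (Universal Flow)** *Let $L\ge k$. Let $\hat W(t)$ be gradient ascent on $F_k$ from $\hat W_\ell(0)=\sqrt L\,\Xi_\ell$, with value $F(t)$ and arc length $\rho(t)$.*

- *For $k=2$, there is $\sigma=2/\pi+O(1/L)$ such that $\rho\le Ce^{\sigma t}$ and $\sigma\sinh(2\sigma t)\le F\le Ce^{2\sigma t}$. Moreover, $\nabla^2F_2\preceq\sqrt2\,\sigma I$.*
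- *For $k\ge3$, we have $\dot\rho\asymp(1+\rho)^{k-1}$, and $F\asymp\rho^k$ whenever $\rho\ge1$. The flow blows up at a time $\tau_{k,L}$, which converges to some $\tau_k\in(0,\infty)$ as $L\to\infty$.*

*Proof.* We treat two hops first, then growth and the depth limit for $k\ge3$.

**Two Hops.** Equip sequences indexed by $\ell$ with the inner product averaged over $\ell$. Set $\xi_\ell=\hat W_\ell^Ta^0$, $\xi'_\ell=\hat W_\ell b^0$ and $(J\xi)_\ell=\frac1L\sum_{\ell'>\ell}\xi_{\ell'}$. Then $F_2=\xi\cdot J\xi'$. Both sequences have degree one and so are orthogonal to the roots. Eqn. 6 therefore gives $\dot\xi=J\xi'$ and $\dot\xi'=J^T\xi$.

Their initial components in the singular bases of $J$ are orthonormal vectors. Hence $F=\sum_i\sigma_i\sinh(2\sigma_it)$, where the $\sigma_i$ are the singular values of $J$. The known spectrum of the triangular all-ones matrix gives

$$\sigma:=\max_i\sigma_i=\Big(2L\sin\frac{\pi}{4L-2}\Big)^{-1}.$$

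Since $\sum_i\sigma_i^2\le\frac12$, we have $\dot\rho^2=\dot F\le e^{2\sigma t}$, and the growth bounds follow.

For the Hessian, split a direction $E$ into blocks along $a^0$, $b^0$ and their orthogonal complement. Then

$$F_2(E)\le\sigma\big(|E_{aa}||E_{ab}|+|E_{ab}||E_{bb}|+|E_{a\perp}||E_{\perp b}|\big)\le\sigma|E|^2/\sqrt2,$$

and $\nabla^2F_2(E,E)=2F_2(E)$.

**Growth.** Let $k\ge3$. Eqn. 7 with $\epsilon=1$ gives $dF/d\rho=|\nabla F_k|\ge c$. Lemma 2 gives $F\le C(1+\rho)^k$ and bounds $|\nabla F_k|$, $|a_{\ell,i}|$ and $|b_{\ell,i}|$ by $C(1+\rho)^{k-1}$ for $i<k$. By Euler's identity,

$$kF=\Delta\cdot\nabla F_k+\frac1{\sqrt L}\sum_{i+i'=k-1}\sum_\ell a_{\ell,i}^T(\Lambda_{\mathsf p_\ell}+\Lambda_{\mathsf q_\ell}^T)b_{\ell,i'}.$$

Fix $i$, and put $\beta_\ell=|\Lambda_{\mathsf p_\ell}^Ta_{\ell,i}|^2$ and $S_\ell=\sum_{\ell'\le\ell}\beta_{\ell'}$. The vector $a_{\ell,i}$ increases entrywise with $\ell$, and the operators $\Lambda_{\mathsf p_\ell}$ have orthogonal ranges. Therefore $S_\ell\le|a_{\ell,i}|^2$. With $\mu=(1+\rho)^{-2k}$, Cauchy–Schwarz gives

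$$\Big(\frac1{\sqrt L}\sum_\ell\sqrt{\beta_\ell}\,|b_{\ell,i'}|\Big)^2\le\Big(\sum_\ell\frac{\beta_\ell}{\mu+S_\ell}\Big)\cdot\frac1L\sum_\ell(\mu+|a_{\ell,i}|^2)|b_{\ell,i'}|^2.$$

The first factor is at most $\log(1+S_L/\mu)\le C\log(2+\rho)$. By Eqn. 7, the second is at most $C+|\nabla F_k|^2\le C'|\nabla F_k|^2$. The $\mathsf q$ terms are bounded in the same way with the layer order reversed. Consequently,

$$kF\le\big(\rho+C\sqrt{\log(2+\rho)}\big)|\nabla F_k|. \tag{8}$$

For $\rho\ge1$ this gives $\frac d{d\rho}\log(F/\rho^k)\ge-C\rho^{-2}\sqrt{\log(2+\rho)}$, which is integrable. Since $F\ge c$ at $\rho=1$, we obtain $F\ge c\rho^k$. Eqn. 8 then gives $\dot\rho\ge c\rho^{k-1}$. It follows that $\tau_{k,L}\asymp1$ and, uniformly in $L$,

$$1+F(t)\asymp(\tau_{k,L}-t)^{-k/(k-2)}.$$

**Depth Limit.** Differentiate $F$ repeatedly using Eqn. 6. Each Taylor coefficient at $t=0$ is a fixed finite combination of powers of $\sqrt L$ times sums over tuples of layer indices. Each summand is nonnegative and depends only on the order and coincidences of the indices. A pattern with $r$ distinct indices occurs $\binom Lr$ times. Thus each Taylor coefficient is a Laurent polynomial in $\sqrt L$ with nonnegative values.

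By Pringsheim's theorem, the Taylor series converges on $[0,\tau_{k,L})$. The uniform bound on $F$ near zero shows that each coefficient is bounded in $L$, so each has a limit. Let $\tau_k=\liminf_L\tau_{k,L}$. For $t<\tau_k$, dominated convergence, using the bound at a slightly later time, shows that $F(t)$ converges as $L\to\infty$. The last display then implies

$$\limsup_L\tau_{k,L}-t\le C(\tau_k-t).$$

Letting $t\uparrow\tau_k$ completes the proof. ∎

### B.4 Leaving the Plateau

Let the task have hop exponent $k$. Changing the signs of $y$ and $b$ if necessary, assume $m_k>0$. With $n_j:=\langle f,P^jx\rangle$,

$$G=\sum_j(m_j-\tfrac12n_j)h_j,\qquad\nabla G=\sum_j(m_j-n_j)\nabla h_j.$$

In the setting of Lemma 2, $G+\frac12\|f\|^2=\sum_{j\ge k}m_jh_j\le Cs^k$. Whenever $G\ge0$, it follows that

$$G\le Cs^k,\qquad |n_j|\le\|f\|\le Cs^{k/2}. \tag{$*$}$$

For $j<k/2$, this bound allows $n_j\nabla h_j$ to be much larger than the driving term $m_k\nabla h_k$. The next lemma shows that these terms cannot stall training.

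**Lemma 4. (Sustained Growth)** *Let $k\ge3$ and $\kappa>0$. There are $\chi_0,C>0$, depending only on $\kappa$ and the task, with the following property. If $|\theta-\theta^0|\le r$, $G\ge\kappa r^k$ and $\chi:=\epsilon/r+\sqrt r\le\chi_0$, then*

$$r|\nabla G|\ge(k-C\chi)G.$$

*Proof.* Take $\chi_0\le1$, so that $s\le2r$. We may assume $r|\nabla G|\le kG\le Cr^k$, since otherwise there is nothing to prove. Let $d$ be the largest integer below $k/2$.

The vectors $x,Px,\dots,P^kx$ are linearly independent. Otherwise, applying powers of $P$ to a dependence would put $P^kx$ in the span of the earlier vectors and force $m_k=0$. Since $\|\sum_{j\le d}h_jP^jx\|\le\|f\|+Cr^{d+1}$, we obtain

$$|h_j|\le Cr^{k/2}\qquad(j\le d).$$

Also $m_kh_k\ge G-Cr^{k+1}$, so $h_k\ge\kappa r^k/2$.

**A Telescoping Identity.** Put $M_\ell(z)=\Phi_{>\ell}(z)aa^T\Phi_{<\ell}(z)$. Then

$$\frac{\lambda-z}L\sum_\ell\Phi_{<\ell}(\lambda)[W_\ell,M_\ell(z)]\Phi_{>\ell}(\lambda)=\Phi(\lambda)aa^T\Phi(z)-\Phi(z)aa^T\Phi(\lambda). \tag{9}$$

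To see this, cut the product as $\Phi=\Phi_-\Phi_+$ and follow $\Phi_-(\lambda)\Phi_+(z)aa^T\Phi_-(z)\Phi_+(\lambda)$ as the cut moves from left to right. It is unchanged across an MLP factor. Across a message factor its increment is the corresponding summand, because

$$(I+\lambda w)M(I+zw)-(I+zw)M(I+\lambda w)=(\lambda-z)[w,M].$$

Set $\hat h(\lambda)=h(\lambda/r)$ and $\hat g(\lambda)=a^T\Phi(\lambda/r)a$. Both are bounded for $|\lambda|\le2$. Define

$$\sum_{j,n}B_{jn}\lambda^jz^n:=\lambda\,\frac{\hat g(\lambda)\hat h(z)-\hat g(z)\hat h(\lambda)}{\lambda-z}.$$

Let $Y_n$ be the $W$-direction given by the coefficient of $z^n$ in $([\Delta_\ell,M_\ell(z/r)])_\ell$. Lemma 2(a) gives $|Y_n|\le Cr$.

Multiply Eqn. 9 by $a^T$ on the left and $b$ on the right, and split $W=W^0+\Delta$. Because $M_\ell$ has rank one, each term containing $W^0_\ell$ is a bounded scalar times a summand of Lemma 2(d). Cauchy's estimate therefore gives

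$$r^{-j}\,\nabla h_j\cdot Y_n=B_{jn}+O(2^{-j}\epsilon/r). \tag{10}$$

**Short Hops.** We claim that the rows of $(B_{jn})_{1\le j\le d,\ 0\le n<k}$ are linearly independent, with smallest singular value at least $c(\kappa)$.

This matrix is a polynomial function of finitely many bounded coefficients of $\hat g$ and $\hat h$. For small $\chi_0$ they satisfy $\hat g_0\ge\frac12$, $\hat h_k\ge\kappa/2$, and $|\hat h_j|\le C\sqrt r$ for $j\le d$. By compactness, it suffices to prove independence when $\hat h_0=\dots=\hat h_d=0$.

In that case $\hat h$ vanishes to some order $p\in(d,k]$, and for $j\le d$,

$$\sum_nB_{jn}z^n=-\hat h(z)\sum_{i=1}^j\hat g_{j-i}z^{-i}.$$

The lowest term is $-\hat g_0\hat h_pz^{p-j}$. These exponents are distinct and lie in $[0,k)$, which proves the claim.

For $j>d$, Eqn. $(*)$ gives $|m_j-n_j|r^j\le Cr^k$. These indices thus contribute $O(r^k)$ to $\nabla G\cdot Y_n$, which is itself $O(r^k)$. By Eqn. 10,

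$$\sum_{j=1}^dn_jr^j\big(B_{jn}+O(\chi)\big)=O(r^k)\qquad(0\le n<k).$$

For small $\chi_0$, the claim now gives

$$|m_j-n_j|\,r^j\le Cr^k\qquad\text{for all }j\ge1. \tag{11}$$

We have $|\nabla_bh_0|\ge\hat g_0/|a|\ge c$ and $|\nabla_bh_j|\le C(r/2)^j$. The $b$-component of $\nabla G$ therefore also gives $|n_0|\le Cr^{k-1}$.

**Radial Derivative.** Euler's identity and Lemma 2(d) with $z=\lambda$ give $\nabla h_j\cdot\Delta=jh_j+O((r/2)^j\epsilon/r)$. By Eqn. 11,

$$\nabla G\cdot\Delta-kG=\sum_{j>k}(j-k)m_jh_j+\sum_j\Big(\frac k2-j\Big)n_jh_j+O(\chi r^k).$$

The first sum is $O(r^{k+1})$. In the second sum:

- the terms $j>k/2$ total $O(r^{k+1/2})$, by Eqn. $(*)$;
- the term $j=k/2$, if present, vanishes;
- each term $1\le j\le d$ is $O(r^{k-j}r^{k/2})=O(r^{k+1/2})$;
- the term $j=0$ is $O(r^{k-1}r^{k/2})=O(r^{k+1/2})$, since $k\ge3$.

Hence $r|\nabla G|\ge\nabla G\cdot\Delta\ge kG-C\chi r^k$. The bound $r^k\le G/\kappa$ finishes the proof. ∎

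**Proposition 5. (Plateau Law)** *Fix a task with hop exponent $k<\infty$ and fix $\alpha\in[\frac12,1]$. There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, the infinite-width minimal transfer GNN satisfies the following as $L\to\infty$.*

- *If $k\le1$ or $\alpha=\frac12$, then $T_\delta^\infty=\Theta(1)$.*
- *If $k=2$ and $\alpha>\frac12$, then*
$$T_\delta^\infty=\frac{\pi(\alpha-1/2)}{2|m_2|}\log L+O(1).$$
- *If $k\ge3$ and $\alpha>\frac12$, then, with $\tau_k$ from Lemma 3,*
$$T_\delta^\infty=\frac{\tau_k+o(1)}{|m_k|}\,L^{(\alpha-1/2)(k-2)}.$$

*Proof.* We take the three cases in order.

**Bounded Plateaus.** Lemma 2(b) bounds $\nabla G$ and $\nabla^2G$ on the unit ball about $\theta^0$. At $\theta^0$ all $n_j$ vanish. Orthogonality and Eqn. 7 give $|\nabla G(\theta^0)|\ge c\epsilon^{k-1}$ for $k\ge1$. For $k=0$, the coordinate of $\nabla_bG$ along $a^0$ equals $m_0$. In the stated cases the initial gradient is therefore bounded below, and $G(t)\asymp t$ on a time interval independent of $L$.

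In the remaining cases $\epsilon\to0$. Let $\bar\theta(t)$ keep $a,b,U,V$ at their initial values and have message weights $\epsilon\hat W(m_k\epsilon^{k-2}t)$. This path is graded and satisfies $\dot{\bar\theta}=m_k\nabla F_k(\bar\theta)$. Write $E=\theta-\bar\theta$.

**Two Hops.** Put $\omega=m_2\sigma$ and $\bar s=\epsilon e^{\omega t}$, so that $|\bar\theta-\theta^0|\le C\bar s$. Work while $|E|\le\bar s\le s_*$, for a small constant $s_*$.

At $\bar\theta$ only $h_2$ is nonzero, so $n_j=O(\bar s^2)$ there. Lemma 2 gives $\nabla G(\bar\theta)=\dot{\bar\theta}+O(\bar s^2)$. On the segment from $\bar\theta$ to $\theta$, we have $n_j=O(\bar s)$ and $|\nabla G|=O(\bar s)$. On the same segment,

$$\nabla^2G\preceq\sum_j(m_j-n_j)\nabla^2h_j\preceq(\sqrt2\,\omega+C\bar s)I.$$

Hence $\frac d{dt}|E|\le(\sqrt2\,\omega+C\bar s)|E|+C\bar s^2$. Since $\sqrt2<2$ and $\int\bar s\,dt\le C$, Grönwall's inequality gives $|E|\le C\bar s^2$. For small $s_*$, this estimate therefore persists until $\bar s=s_*$.

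It follows that $G(\theta)=m_2F_2(\bar\theta)+O(\bar s^3)$. By Lemma 3, $G\asymp\epsilon^2e^{2\omega t}$ for $t\ge1$ in this range. Thus $T_\delta^\infty=\omega^{-1}\log(1/\epsilon)+O(1)$, which is the claimed formula.

**Three or More Hops: Early Phase.** Fix $K\ge1$, and let $t_K$ be the time at which $\bar\theta$ has arc length $K\epsilon$. Lemma 3 gives

$$m_k\epsilon^{k-2}t_K=\tau_{k,L}-O(K^{2-k}). \tag{12}$$

In the rest of this phase $C$ may depend on $K$. Work while $t\le t_K$ and $|E|\le\epsilon^{3/2}$, so that $s\le C\epsilon$.

Consider the vectors $\nabla h_0(\theta)$ and $\epsilon^{1-j}\nabla h_j(\theta)$ for $1\le j<k$. By Lemma 2, they lie within $C\sqrt\epsilon$ of $\nabla h_0(\bar\theta)$ and $\epsilon^{1-j}\nabla F_j(\bar\theta)$. The latter vectors are mutually orthogonal, and their norms are bounded below by Eqn. 7 and $|\nabla_bh_0(\bar\theta)|\ge1$. Since $\nabla G=-\sum_{j<k}n_j\nabla h_j+O(\epsilon^{k-1})$, we obtain

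$$|n_0|+\sum_{1\le j<k}|n_j|\epsilon^{j-1}\le C\big(|\nabla G|+\epsilon^{k-1}\big).$$

Taking suprema over the segment from $\bar\theta$ to $\theta$, this implies

$$\sum_j|n_j(\theta)|\sup\|\nabla^2h_j\|\le\beta(t):=C\big(|\nabla G|/\epsilon+\epsilon^{k-2}\big).$$

Eqns. 3 and $(*)$ give $\int_0^t|\nabla G|\le C\epsilon$, and hence $\int_0^t\beta\le C$.

Now expand each $h_j(\bar\theta)$ about $\theta$, and recall that $h_j(\bar\theta)=0$ for $j\ne k$. This gives

$$-\sum_jn_j\nabla h_j\cdot E\le-\|f\|^2+n_kh_k(\bar\theta)+\beta|E|^2\le C\epsilon^{2k}+\beta|E|^2.$$

The remaining part of $\dot E$ is $\sum_{j\ge k}m_j\nabla h_j(\theta)-m_k\nabla F_k(\bar\theta)$. By Lemma 2, its norm is at most $C(\epsilon^{k-2}|E|+\epsilon^k)$. Therefore

$$\tfrac d{dt}|E|^2\le C\beta|E|^2+C\epsilon^{k+2}.$$

Grönwall's inequality gives $|E|\le C\epsilon^2$. For large $L$ the estimate thus holds up to $t_K$. In particular $G(t_K)\le C\epsilon^k<\delta$, so $T_\delta^\infty>t_K$.

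To bound the gain below, write

$$G(t_K)=\int_0^{t_K}|\dot\theta|^2\ge\int_0^{t_K}|\dot{\bar\theta}|^2+2\int_0^{t_K}\dot{\bar\theta}\cdot\dot E.$$

The first integral on the right is $m_kF_k(\bar\theta(t_K))$. The second is $O(\epsilon^{k+1})$ after integration by parts, because $|\dot{\bar\theta}|\le C\epsilon^{k-1}$ and $|\ddot{\bar\theta}|\le C\epsilon^{2k-3}$. By Lemma 3, there is $\kappa>0$, *independent of $K$*, such that for all large $L$,

$$|\theta(t_K)-\theta^0|\le2K\epsilon,\qquad G(t_K)\ge4\kappa(2K\epsilon)^k.$$

**Three or More Hops: Late Phase.** Constants are again independent of $K$. Let $r(t)=2K\epsilon+\int_{t_K}^t|\nabla G|$. Then $|\theta-\theta^0|\le r$ and $dG/dr=|\nabla G|$. While Lemma 4 applies,

$$\frac d{dr}\log\frac G{r^k}\ge-C\Big(\frac\epsilon{r^2}+\frac1{\sqrt r}\Big).$$

The integral of the right side over $[2K\epsilon,r_*]$ is at least $-C(1/K+2\sqrt{r_*})$. Fix $r_*$ small. For every large $K$ this lower bound exceeds $-\log2$, and the conditions $\chi\le\chi_0$ and $C\chi\le1$ hold throughout the interval.

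By continuity, $G\ge2\kappa r^k$ until $r=r_*$. Lemma 4 then gives $\dot r\ge\kappa r^{k-1}$. The gain therefore reaches $\delta_0:=\kappa r_*^k$ within additional time $C(K\epsilon)^{2-k}$. Combining this with Eqn. 12,

$$\limsup_{L\to\infty}\big|m_k\epsilon^{k-2}T_\delta^\infty-\tau_k\big|\le CK^{2-k}.$$

Let $K\to\infty$. ∎

### B.5 Optimal Depth

**Proposition 6. (Fastest Depth)** *Let $P$ be the cyclic shift on $N>L$ nodes, let $x$ be standard Gaussian, and let $y=P^kx$. Take the infinite-width minimal transfer GNN with $\alpha=1$, and fix any $\delta\in(0,\frac12)$. There are an absolute constant $c>0$ and a threshold $k_0(\delta)$ such that, for all $L\ge k\ge k_0(\delta)$,*

$$cL^{-8}\le\frac{T_\delta^\infty}{L^k\binom Lk^{-1/2}}\le\frac8{\sqrt{1-2\delta}}.$$

*As $k\to\infty$, every depth minimizing $T_\delta^\infty$ satisfies $L/k\to1/q_*=1.255\ldots$, where $q_*\in(0,1)$ solves $1-q=e^{-2q}$.*

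*Proof.* All constants $C$ in this proof are absolute. The vectors $P^jx$ with $j\le L$ are orthonormal, so $\nabla G=(1-h_k)\nabla h_k$ at graded points. Training is therefore a time change of gradient ascent on $h_k$, and it stays graded. Along it, $G=\frac12-\frac12(1-h_k)^2$. Put $\vartheta=L^{-k}\binom Lk^{1/2}$.

**Upper Bound.** Counting words as in Eqn. 7 gives $|\nabla h_k|\ge|\nabla_bh_k|\ge\vartheta$. With $\rho$ denoting arc length, we thus have $h_k\ge\vartheta$ at $\rho=1$.

The matrices in Eqn. 6 have rank at most $k$, and $\|W_\ell^0\|\le2$. Euler's identity therefore gives $kh_k\le(2\sqrt k+\rho)|\nabla h_k|$. Integrating from $\rho=1$,

$$h_k\ge\vartheta\Big(\frac{2\sqrt k+\rho}{2\sqrt k+1}\Big)^k.$$

For $k\ge3$ it follows that

$$\int\frac{d\rho}{|\nabla h_k|}\le\frac1\vartheta\Big(1+\frac{(2\sqrt k+1)^2}{k(k-2)}\Big)\le\frac8\vartheta.$$

Before $T_\delta^\infty$ we have $\dot\rho\ge\sqrt{1-2\delta}\,|\nabla h_k|$, which proves the upper bound.

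**Lower Bound.** Take $|\lambda|=Lv$ with $v>0$, and divide each message factor of $\Phi(\lambda)$ by $\sqrt{1+v^2}$. At initialization, every consecutive product is then a polynomial of degree at most $3L$ with coefficient norm at most $(1+L^{-2})^{L/2}\le2$. Eqn. 5 bounds its norm by $CL^{3/2}$.

When $|\theta-\theta^0|\le L^{-3}$, the perturbations of the normalized factors have total norm at most $CL^{-2}$. Eqn. 4 gives $|h(\lambda)|\le CL^{3/2}(1+v^2)^{L/2}$. By Cauchy's estimate,

$$|h_k|\le CL^{3/2}L^{-k}\inf_{v>0}v^{-k}(1+v^2)^{L/2}\le CL^2\vartheta.$$

The last step uses the entropy bound $\inf_{v>0}v^{-2k}(1+v^2)^L\le(L+1)\binom Lk$.

Since $\vartheta\le L^{-k/2}$, the gain in this ball is below $\delta$ for $k\ge k_0(\delta)$. The flow must therefore leave the ball first, and Eqn. 3 gives $L^{-6}\le CL^2\vartheta\,T_\delta^\infty$.

**Optimization.** Depths $L<k$ give no gain. For $q=k/L\in(0,1]$, the entropy estimate for $\binom Lk$ gives

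$$\log T_\delta^\infty=k\log k+k\psi(q)+O_\delta(\log L),\qquad\psi(q)=-\frac12\log q+\frac{1-q}{2q}\log(1-q).$$

We have $\psi'(q)=-(2q+\log(1-q))/(2q^2)$, so $\psi$ has its unique minimum at $q_*$. Also $\psi(q)\ge\frac12\log(1/q)-\frac12$, while $\log L=\log k+\log(1/q)$. For large $k$, minimizers therefore have $q$ bounded away from zero. There the error term is $o(k)$, so they converge to $q_*$. ∎

### B.6 Nonlinear Networks

Call an absolutely continuous path from $\theta^0$ a **descent path** if

$$\tfrac12\int_{t_1}^{t_2}|\dot\theta|^2\le G(t_2)-G(t_1)\qquad\text{for all }t_1<t_2.$$

Gradient flow is a descent path. So is linearly interpolated gradient descent, provided $\nabla G$ is $1/(2\eta_0)$-Lipschitz along each step.

**Proposition 7. (Finite-Width Barrier)** *Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let the task be $k$-remote with $k\ge2$. Fix $\delta>0$ and $\nu\in(0,1)$, and put $\bar\epsilon=\epsilon+(\nu D)^{-1/k}$. There are $c=c(k,\delta)>0$ and an absolute constant $C$ such that the following holds when $\bar\epsilon\le c$. With probability at least $1-\nu-CL^2e^{-D}$, every descent path of the network in Eqn. 1 satisfies*

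$$T_\delta\ge c\log(1/\bar\epsilon)\quad(k=2),\qquad T_\delta\ge c\,\bar\epsilon^{\,2-k}\quad(k\ge3).$$

*Proof.* We bound the initial matrix products, deduce that the network is nearly local, and then bound its speed.

**Initialization.** Let $Z_j(n)=\sum_{\ell_1<\dots<\ell_j\le n}\Xi_{\ell_1}\cdots\Xi_{\ell_j}$, and let $\|\cdot\|_{(D)}$ be the $D$-th moment norm of a random vector. For $g\sim\mathcal N(0,I/D)$ and $D\ge2$,

$$\|w+\sqrt t\,g\|_{(D)}^2\le|w|^2+2t.$$

Indeed, for $M(t)=\mathbb E|w+\sqrt t\,g|^D$, the heat equation and Jensen's inequality give $M'\le DM^{1-2/D}$.

Fix a unit vector $\xi$. Apply this bound conditionally to $\xi^TZ_j(n)=\xi^TZ_j(n-1)+\xi^TZ_{j-1}(n-1)\Xi_n$. Minkowski's inequality and induction give $\|\xi^TZ_j(n)\|_{(D)}^2\le2^j\binom nj$. A $\frac12$-net of size $5^D$ then bounds the $D$-th moment norm of $\|Z_j(n)\|$ by $10\sqrt{(2L)^j/j!}$.

By Markov's inequality, $\sum_jL^{-j/2}\|Z_j\|\le C$ with probability at least $1-e^{-D}$. Take a union bound over all intervals of layers. Include also the standard Gaussian events that $|a^0|,|b^0|,\|U_\ell^0\|,\|V_\ell^0\|\le C$.

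Now let $s=\epsilon+|\theta-\theta^0|\le\frac14$. For an interval of layers, write $\prod(I+\lambda W_\ell/L)=\sum_jS_j\lambda^j$. Eqn. 4, in the algebra norm $\sum_js^{-j}\|S_j\|$, gives $\|S_j\|\le C_0s^j$ for an absolute $C_0\ge1$. This holds simultaneously for all such $\theta$ and all intervals.

**Locality.** Let $[H]\in\mathbb R^N$ be the vector of row norms of $H$, and put $Q=C_0\sum_js^j|P|^j$. The message steps of an interval compose to $\mathcal TH=\sum_jP^jHS_j$, so $[\mathcal TH]\le Q[H]$ entrywise. The MLP branches $\mathcal M_\ell$ act row by row, vanish at zero, and have Lipschitz constants $\beta_\ell$ with $\sum_\ell\beta_\ell\le C$. Variation of constants gives

$$\tilde H_\ell=\mathcal T_{[1,\ell]}H_0+\sum_{i<\ell}\mathcal T_{(i,\ell]}\mathcal M_i(\tilde H_i).$$

Here $\tilde H_{L+1}:=H_L$, with a trivial final message step. Therefore $[\tilde H_\ell]\le w_\ell$, where

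$$w_\ell=Q[H_0]+\sum_{i<\ell}\beta_iQw_i,\qquad w_{L+1}=Q\prod_{i\le L}(I+\beta_iQ)[H_0]=:\sum_j\psi_js^j|P|^j[H_0].$$

The coefficients $\psi_j$ are nonnegative. Substituting $\frac12$ for $s|P|$ shows that $\psi_j\le C2^j$.

Fix a node $u$. Let $P'$ retain only the entries of $P$ within its $(k-1)$-ball, and use primes for the network run with $P'$. Expanding in walks gives $|P^j-P'^j|\le|P|^j-|P'|^j$, and hence $[(\mathcal T-\mathcal T')H]\le(Q-Q')[H]$. By induction,

$$[\tilde H_\ell-\tilde H_\ell']\le(Q-Q')[H_0]+\sum_{i<\ell}\beta_i\big(Q(w_i-w_i')+(Q-Q')w_i'\big)=w_\ell-w_\ell'.$$

Row $u$ of $|P|^j-|P'|^j$ vanishes for $j<k$. Thus $f_u^{\rm loc}:=f_u'$ depends only on the ball of $u$ and satisfies

$$|f_u-f_u^{\rm loc}|\le C\sum_{j\ge k}(2s)^j\big(|P|^j|x|\big)_u.$$

It follows that $\|f-f^{\rm loc}\|\le Cs^k$. Remoteness gives $\langle y,f^{\rm loc}\rangle=0$, and so

$$G\le|\langle y,f\rangle|\le Cs^k. \tag{13}$$

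**Speed.** The bound on $w_{L+1}$ also shows that $\|f(\theta^0)\|^2$ has expectation at most $C/D$ over $b^0$. Outside a further event of probability $\nu$, we therefore have $G(\theta^0)\ge-C\bar\epsilon^k$.

By Eqn. 13, there is $r_\delta\in(0,\frac18]$, depending only on $k$ and $\delta$, such that for $\epsilon\le r_\delta$ the path must reach distance $r_\delta$ from $\theta^0$ before it gains $\delta$. For $\bar\epsilon\le r\le r_\delta/2$, let $t_1$ and $t_2$ be its first times at distances $r$ and $2r$. Cauchy–Schwarz and Eqn. 13 give

$$r^2\le2(t_2-t_1)\big(G(t_2)-G(\theta^0)\big)\le C(t_2-t_1)r^k.$$

For $k\ge3$, take $r=\bar\epsilon$. For $k=2$, sum the resulting constant times over $r=\bar\epsilon,2\bar\epsilon,4\bar\epsilon,\dots$ up to $r_\delta/2$. ∎

## C GenAI Usage Statement

An AI system produced the proofs and text of this paper. No numerical experiments were run.
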